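# A SHORT PROOF THAT INFLUENCE BLOCKING IS NP-COMPLETE UNDER MAJORITY THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Influence blocking maximization* asks where to place $k$ sources of correct information so that a given piece of misinformation reaches as few nodes of a network as possible. The main complexity theorem of Boneti (2024) states that its decision version is NP-complete in the Simplified Competitive Linear Threshold (SCLT) model, where a node adopts the opinion of a strict majority of its in-neighbors. We prove this theorem by a direct reduction from Vertex Cover, whose correctness follows from one counting formula. The reduction needs only acyclic graphs with in-degree at most two and a single negative seed. Separately, we observe that the integer program printed in that work is infeasible on graphs with a directed cycle, and we give a smaller one that is correct on all instances.

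Keywords: Influence Blocking Maximization. Majority Thresholds. NP-completeness.

## 1 INTRODUCTION

False stories can travel farther and faster online than true ones (Vosoughi et al., 2018). One response is to start a corrective campaign from a few well-chosen users. He et al. (2012) studied this choice as the Influence Blocking Maximization (IBM) problem, in a model with random thresholds. Boneti (2024), extending Boneti et al. (2023), considers the deterministic SCLT model, in which all weights are 1 and all thresholds are majority thresholds.

Theorem 1 of Boneti (2024) states that IBM is NP-complete in this restricted model. The argument given there, the only one we know, starts from Dominating Set. It attaches a multilayer gadget to each vertex and a connection layer to each edge. Three lemmas then restrict where the seeds may lie and compare the arrival times of the two cascades.

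### 1.1 CONTRIBUTIONS

We prove the same theorem with no auxiliary lemmas. The idea is that *a strict majority of one or two in-neighbors means all of them*. A node with two in-neighbors is therefore protected as soon as one of them is a positive seed, just as an edge is covered by either of its ends. This gives a reduction with one node per vertex, one node per edge, and one negative seed. There are no gadgets, no seeds have to be relocated, and the cascades never race. The only external result used is the NP-completeness of Vertex Cover.

The other theorem of Boneti (2024), numbered 6 there, asserts the correctness of an integer linear program. It does not hold for the program as printed, so we prove it for a replacement. This part is independent of the NP-completeness proof.

#### 1.1.1 Organization

Section 2 credits earlier work and Section 3 describes the diffusion model. Section 4 states the problem and contains the whole NP-completeness proof. Section 5 treats the integer program, and Section 6 concludes.

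## 2 RELATED WORKS

Covering problems are the usual source of hardness for diffusion. Kempe et al. (2003) used Set Cover and Vertex Cover for influence maximization, and the device of setting the target to "budget plus number of elements" appears there. He et al. (2012) reduced Vertex Cover to IBM with random thresholds. Kuhlman et al. (2010) proved hardness for stopping threshold contagions by deleting nodes.

The closest constructions concern variants of the independent cascade model. Furutani et al. (2025, Theorem 3.1) use a root, a layer of sets and a layer of elements, with the target just mentioned. Dung et al. (2026, Theorem 2) use the same directed graph as we do, in a reduction from Clique to an edge deletion problem. Neither result is about the SCLT model, and we use neither, but the graph and the counting device are not new. Our contribution is to observe that on this graph the SCLT thresholds are already the ones needed.

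The program in Section 5 bounds activation variables only from below and lets the minimization do the rest. This idea is also known; see, for example, Tanınmış et al. (2019).

## 3 DIFFUSION MODEL

Let $G=(V,E)$ be a directed graph. A node $v$ has in-neighborhood $\mathrm{in}(v)$, in-degree $\delta_{\mathrm{in}}(v)$ and threshold
$$t_v=\lfloor \delta_{\mathrm{in}}(v)/2\rfloor .$$

The SCLT process starts from disjoint seed sets $S^-$ and $S^+$. At step 0 their nodes are negative and positive, respectively, and all other nodes are inactive. At each later step, every inactive node $v$ that has more than $t_v$ in-neighbors of one sign takes that sign permanently. The process stops when a step changes nothing. Since $2(t_v+1)>\delta_{\mathrm{in}}(v)$, the two signs never exceed the threshold of a node together, so no priority rule is needed.

## 4 PROBLEM DEFINITION

Let $s^-_{\mathrm{end}}(S^+)$ be the final number of negative nodes when the positive seed set is $S^+$. The negative influence *blocked* by $S^+$ is
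$$\sigma(S^+)=s^-_{\mathrm{end}}(\emptyset)-s^-_{\mathrm{end}}(S^+).$$
The optimization problem is to maximize $\sigma(S^+)$, or equivalently to minimize $s^-_{\mathrm{end}}(S^+)$, over sets $S^+\subseteq V\setminus S^-$ of size $k$.

> **Problem** (IBM in the SCLT model, decision version)**.**
> **Input:** a directed graph $G=(V,E)$, a set $S^-\subseteq V$, and positive integers $k$ and $q$.
> **Output:** whether some $S^+\subseteq V\setminus S^-$ of size $k$ has $\sigma(S^+)\ge q$.

We reduce from Vertex Cover, which is NP-complete (Karp, 1972). Given a simple undirected graph $H=(U,F)$ and an integer $k$ with $1\le k\le |U|$, it asks whether some $k$ vertices meet every edge.

**Theorem 1.** *The decision version of IBM in the SCLT model is NP-complete, even when $G$ is acyclic, all in-degrees are at most two, and $|S^-|=1$.*

*Proof.* Every step of the process but the last activates a node, so $\sigma(S^+)$ can be computed in polynomial time. Hence the problem is in NP.

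Given $H=(U,F)$ and $k$, let $G$ have node set $\{r\}\cup U\cup F$, where $r$ is a new node. Its arcs are
$$r\to u\quad\text{for each } u\in U,\qquad\qquad u\to e\quad\text{for each } e\in F \text{ and each end } u \text{ of } e.$$
Set $S^-=\{r\}$ and $q=k+|F|$, and keep the budget $k$. This instance is built in polynomial time and satisfies the stated restrictions.

Fix any $S^+\subseteq U\cup F$. A node of $U$ has in-degree 1 and threshold 0, so all of $U\setminus S^+$ becomes negative at step 1. A node of $F$ has in-degree 2 and threshold 1, so a node $e\in F\setminus S^+$ becomes negative exactly when neither of its ends is in $S^+$. In particular, every node becomes negative when $S^+=\emptyset$. Thus $\sigma(S^+)$ counts the nodes that do not become negative:
$$\sigma(S^+)=|S^+\cap U|+\bigl|\{e\in F:\ e\in S^+\text{ or } e \text{ has an end in } S^+\}\bigr|. \tag{4.1}$$

If $|S^+|\le k$, the first term is at most $k$ and the second is at most $|F|$. So $\sigma(S^+)\ge k+|F|$ if and only if both bounds are attained. The first is attained exactly when $S^+$ consists of $k$ vertices of $H$. In that case, the second is attained exactly when these vertices meet every edge. Therefore the IBM instance has answer Yes if and only if $H$ has a vertex cover of size $k$. □

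The proof applies unchanged if "size $k$" is read as "size at most $k$", or if exactly $q$ nodes must be blocked.

**Remark** (not needed for Theorem 1)**.** Some passages of Boneti (2024) assume that every node is eventually activated. Hardness also holds on instances where this happens for every choice of $S^+$. Add the arcs $r\to e$ for all $e\in F$, which raises these in-degrees to 3 and leaves the thresholds unchanged. A node $e\in F\setminus S^+$ now becomes positive at step 1 if both its ends are in $S^+$, and negative at step 2 otherwise. So every node is activated, and
$$\sigma(S^+)=|S^+|+\bigl|\{e\in F\setminus S^+:\ \text{both ends of } e \text{ are in } S^+\}\bigr|.$$
For $k\ge2$ and $|S^+|\le k$, this reaches $q=k+\binom k2$ exactly when $S^+$ is a clique of $k$ vertices of $H$. Deciding whether such a clique exists is NP-complete (Karp, 1972). This is the count used by Dung et al. (2026).

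## 5 INTEGER LINEAR PROGRAMMING FORMULATION

The program in Boneti (2024) has variables $a_v$ for activation times. For every arc $(u,v)$, its Constraints (5.4) and (5.11) read
$$a_u+n(1-y^-_{u,v}-y^+_{u,v})>a_v\qquad\text{and}\qquad y^+_{u,v}+y^-_{u,v}=1.$$
Together they force $a_u>a_v$ on every arc, which is impossible around a directed cycle. For example, the complete directed graph on three nodes, with one negative seed and $k=1$, is a valid IBM instance on which that program is infeasible.

A correct program needs neither times nor arc variables. For each node $v$, let the binary variable $p_v$ indicate a positive seed and the binary variable $x_v$ indicate a negative node.

**Objective Function**
$$\min\ \sum_{v\in V}x_v \tag{5.1}$$

**Constraints**
$$\sum_{v\in V}p_v=k \tag{5.2}$$
$$x_v=1\qquad\forall v\in S^- \tag{5.3}$$
$$x_v+p_v\le 1\qquad\forall v\in V \tag{5.4}$$
$$\sum_{u\in\mathrm{in}(v)}x_u\le t_v+\bigl(\delta_{\mathrm{in}}(v)-t_v\bigr)(x_v+p_v)\qquad\forall v\in V \tag{5.5}$$

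**Theorem 2.** *For every instance of IBM in the SCLT model, the optimal solutions of (5.1)–(5.5) are exactly the pairs $(p,x)$ in which $p$ indicates an optimal positive seed set and $x$ indicates the resulting set of negative nodes.*

*Proof.* Let $S^+$ and $X$ be the sets indicated by $p$ and $x$. Constraints (5.2)–(5.4) say that $|S^+|=k$ and $S^-\subseteq X\subseteq V\setminus S^+$. Constraint (5.5) then holds automatically on $X\cup S^+$, and for the other nodes it says:

$(\ast)$ every $v\notin X\cup S^+$ has at most $t_v$ in-neighbors in $X$.

Fix $S^+\subseteq V\setminus S^-$ of size $k$, and let $N$ be the final set of negative nodes. It suffices to show that $X=N$ is feasible and that every feasible $X$ contains $N$.

Clearly $S^-\subseteq N\subseteq V\setminus S^+$. A node $v\notin N\cup S^+$ either stays inactive or becomes positive during the process. In the first case it has at most $t_v$ negative in-neighbors, because the process has stopped. In the second case a strict majority of its in-neighbors are positive, so again at most $t_v$ are negative. Hence $X=N$ is feasible.

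Now let $X$ be feasible, and suppose that $v$ is an earliest activated node of $N\setminus X$. Then $v$ is not a seed, so more than $t_v$ of its in-neighbors became negative before it did. These all lie in $X$ by the choice of $v$, contradicting $(\ast)$. □

## 6 CONCLUSION

The NP-completeness of IBM in the SCLT model follows from the single formula (4.1), and it already holds on acyclic graphs with in-degree at most two and one negative seed. The problem also has an exact formulation with $2|V|$ binary variables. We have not tested that formulation computationally, and the strength of its linear relaxation is a natural next question.

## REFERENCES

Boneti, G. C. (2024). *Maximizing influence blocking with competing cascades using integer linear programming*. Bachelor's thesis, Universidade Federal do Paraná. Pre-defense version of June 27, 2024.

Boneti, G. C., Vignatti, A., and de Melo, R. S. (2023). Maximizing influence blocking with competing cascades using integer linear programming. In *55º Simpósio Brasileiro de Pesquisa Operacional*.

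Dung, H. P., Phuc, N. H., Bach, N. V., and Ly, D. K. (2026). Rumor blocking in online social networks under the independent cascade model with user hesitation. arXiv:2612.13208.

Furutani, S., Shibahara, T., Akiyama, M., and Aida, M. (2025). Network prebunking problem: Optimizing prebunking targets to suppress the spread of misinformation in social networks. arXiv:2508.01124.

He, X., Song, G., Chen, W., and Jiang, Q. (2012). Influence blocking maximization in social networks under the competitive linear threshold model. In *Proc. of the 2012 SIAM Int. Conf. on Data Mining*, pages 463–474. Technical report: arXiv:1110.4723.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press.

Kempe, D., Kleinberg, J., and Tardos, É. (2003). Maximizing the spread of influence through a social network. In *Proc. of the 9th ACM SIGKDD Int. Conf. on Knowledge Discovery and Data Mining*, pages 137–146.

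Kuhlman, C. J., Kumar, V. S. A., Marathe, M. V., Ravi, S. S., and Rosenkrantz, D. J. (2010). Finding critical nodes for inhibiting diffusion of complex contagions in social networks. In *Proc. of ECML PKDD 2010*. doi:10.1007/978-3-642-15883-4_8.

Tanınmış, K., Aras, N., and Altınel, İ. K. (2019). Influence maximization with deactivation in social networks. arXiv:1904.08628.

Vosoughi, S., Roy, D., and Aral, S. (2018). The spread of true and false news online. *Science*, 359(6380):1146–1151.
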